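# Empirical and quasi-empirical likelihood under Cramér's condition: Bartlett correction and dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the coverage error of Bartlett-corrected regions for a just-identified parameter in $\mathbb R^q$, when Cramér's condition is imposed only on the estimating function. We use the population Bartlett factor, and assume seven moments and a law that is not carried by a cubic hypersurface. The error of empirical likelihood is then $o(n^{-1})$ for $q=1$, $o(n^{-3/2})$ for $q=2$ and $O(n^{-2})$ for $q\ge3$. Quasi-empirical likelihood has the same rates when its regularization weight is respectively $o(1)$, $o(n^{-1/2})$ and $O(n^{-1})$. We construct bounded laws showing that, whatever the weight, the first two rates cannot be improved by any factor tending to zero. Thus the rate $O(n^{-3/2})$ stated by Bertail, Gautherat and Harari-Kermadec fails for $q=1$ and has the best possible exponent for $q=2$. We also prove their conjecture on correction up to $o(n^{-1})$, without the condition on hypersurfaces.

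## 1 Introduction

Empirical likelihood gives confidence regions for a parameter defined by $Ef(X,\theta)=0$ without a parametric model (Owen, 2001). One of its main attractions is the Bartlett correction. For regular laws, rescaling the critical value reduces the coverage error from $O(n^{-1})$ to $O(n^{-2})$ (DiCiccio, Hall & Romano, 1991). Most other discrepancies lack this property (Corcoran, 1998).

Bertail, Gautherat & Harari-Kermadec (2005), hereafter BGH, mix the Kullback and $\chi^2$ discrepancies, with weight $\varepsilon$ on the latter. Their Theorem 3 states that this quasi-empirical likelihood is correctable up to $O(n^{-3/2})$ when $\varepsilon_n=O(n^{-3/2}/\log n)$. It assumes more than eight moments and Cramér's condition for $f(X,\theta)$. They conjecture that $\varepsilon_n=o(n^{-1})$ suffices for an error $o(n^{-1})$.

This form of Cramér's condition is customary; see for instance Liu & Chen (2010, Theorem 1). However, the underlying theory of Bhattacharya & Ghosh (1978) needs the condition jointly for $f(X,\theta)$ and for products of its coordinates. Bai & Rao (1991) replace the joint condition by a conditional one.

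Less is known under the marginal condition alone. For scalar symmetric statistics, Bentkus, Götze & van Zwet (1997) obtain a remainder $O(n^{-1})$, and show by a specially designed sequence of statistics that $o(n^{-1})$ can fail. Bloznelis & Götze (2021) go slightly beyond $n^{-1}$ under an irreducibility assumption on the quadratic part. These results do not reach the orders $n^{-3/2}$ and $n^{-2}$.

We determine what the marginal condition gives. For laws with seven moments that are not carried by a cubic hypersurface, the answer is as follows, where $\delta_n$ is any positive sequence tending to zero.

| Dimension | Weight $\varepsilon_n$ | Error for every law | Error for some bounded law, infinitely often |
|---|---|---|---|
| $q=1$ | $o(1)$ | $o(n^{-1})$ | at least $\delta_n n^{-1}$ |
| $q=2$ | $o(n^{-1/2})$ | $o(n^{-3/2})$ | at least $\delta_n n^{-3/2}$ |
| $q\ge3$ | $O(n^{-1})$ | $O(n^{-2})$ | |

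In this class, Cramér's condition guarantees the classical rate $O(n^{-2})$ for empirical likelihood **if and only if $q\ge3$**.

The proofs express the error as an integral over the dual parameter. This integral is governed by the points, which we call resonances, at which one term of the dual criterion is almost lattice-valued. The main work is to count them.

That linear and quadratic terms can combine into a lattice variable is the mechanism of the example of Bentkus, Götze & van Zwet. Separation of the near-maxima of a characteristic function is also central in Bloznelis & Götze. Our count uses differences of neighbouring points, as in the study of lattice points near curves (Huxley, 1996). Our examples are infinite products in the manner of Kaufman (1981).

Part 2 gives the notations and recalls the classical expansion. Part 3 states the upper bounds and Part 4 the lower bounds. Part 5 discusses their scope. The proofs of the theorems are in the appendix.

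## 2 Quasi-empirical likelihood

### 2.1 Notations and hypotheses

At the true parameter, let $Z_i=f(X_i,\theta)$ be i.i.d. in $\mathbb R^q$, with law $P$, mean zero and invertible covariance. For $\varepsilon\in[0,1]$, the dual form of the statistic of BGH is
$$\beta_n=\sup_{\lambda\in\mathbb R^q}\sum_{i=1}^n\psi(\lambda'Z_i),\qquad \psi(x)=\varepsilon\Big(x-\frac{x^2}2\Big)+(1-\varepsilon)\log(1+x),$$
where $\psi(x)=-\infty$ for $x\le-1$ if $\varepsilon<1$. Empirical likelihood corresponds to $\varepsilon=0$.

Since $\beta_n$ is invariant under invertible linear maps, we take $P$ *standardized*: $EZ=0$ and $EZZ'=I$. We use the following hypotheses.

**H1** $E|Z|^7<\infty$.

**H2** $\limsup_{|a|\to\infty}|Ee^{ia'Z}|<1$.

**H3** No nonzero polynomial of degree at most three vanishes $P$-almost surely.

H3 says that the monomials of degrees one to three have an invertible covariance matrix. For $q=1$ it follows from H2.

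Put $F(\eta)=\Pr(\chi^2_q\le2\eta)$, and define $\eta_\alpha$ by $F(\eta_\alpha)=1-\alpha$. The Bartlett constant and the corrected coverage error are
$$\gamma(P)=\frac1q\Big(\frac12E|Z|^4-\frac13\big|EZ^{\otimes3}\big|^2\Big),\qquad \Delta_n(P)=\Pr\Big(\beta_n\le\eta_\alpha\Big(1+\frac{\gamma(P)}n\Big)\Big)-(1-\alpha),$$
where the squared norm of a tensor is the sum of the squares of its entries.

### 2.2 Laws with a density

Fix a symmetric standardized law $Q_0$ with a $C_c^\infty$ density. Let $\mathcal Q$ be the set of standardized laws $Q$ with $Q_0/2\le Q\le2Q_0$. We use the classical expansion only on $\mathcal Q$.

**Proposition 1** (Bhattacharya & Ghosh, 1978; DiCiccio, Hall & Romano, 1991; Corcoran, 1998). *Uniformly in $Q\in\mathcal Q$, $\varepsilon\in[0,1]$ and $\eta$ in compact subsets of $(0,\infty)$,*
$$\Pr{}_Q(\beta_n\le\eta)=\mathcal E_n(\eta,Q)+O(n^{-2}),\qquad \mathcal E_n(\eta,Q)=F(\eta)+n^{-1}\pi(\eta,\varepsilon,Q).$$
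*The coefficient $\pi$ is smooth in $\eta$, polynomial in $\varepsilon$, and polynomial of degree at most two in the third and fourth moments of $Q$. Moreover $\pi(\eta,0,Q)=-\gamma(Q)\,\eta F'(\eta)$.*

The references treat one law and one statistic at a time, but their argument is uniform here. On $\mathcal Q$, the vector of nonconstant monomials up to a fixed degree is bounded, has covariance bounded below, and satisfies Cramér's condition uniformly. The signed root of the statistic is approximated to any order by functions of the sample mean of such a vector, and these functions are jointly smooth in that mean and in $\varepsilon$.

The same polynomial defines $\mathcal E_n(\eta,P)$ for every standardized $P$ with four moments.

## 3 Bartlett-correctability under Cramér's condition

Fix a compact interval $J\subset(0,\infty)$, and let
$$r_n(P)=\sup_{\varepsilon\in[0,1]}\ \sup_{\eta\in J}\ \big|\Pr(\beta_n\le\eta)-\mathcal E_n(\eta,P)\big|.$$

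**Theorem 1** *Assume H1 and H2.*

a) *In every dimension, $r_n(P)=o(n^{-1})$.*

b) *If $q=2$ and H3 holds, then $r_n(P)=o(n^{-3/2})$.*

c) *If $q\ge3$ and H3 holds, then $r_n(P)=O(n^{-2})$.*

Because the theorem is uniform in $\varepsilon$, it also calibrates the weight.

**Corollary 1** *In the three cases of Theorem 1, respectively:*

a) *$\Delta_n(P)=o(n^{-1})$ if $\varepsilon_n\to0$;*

b) *$\Delta_n(P)=o(n^{-3/2})$ if $\varepsilon_n=o(n^{-1/2})$;*

c) *$\Delta_n(P)=O(n^{-2})$ if $\varepsilon_n=O(n^{-1})$.*

**Proof.** Take $J$ with $\eta_\alpha$ in its interior. Expanding $\mathcal E_n$ at $\eta_\alpha$ gives
$$\Delta_n(P)=n^{-1}\{\pi(\eta_\alpha,\varepsilon_n,P)-\pi(\eta_\alpha,0,P)\}+O(r_n(P)+n^{-2}).$$
The expression in braces is $O(\varepsilon_n)$. ◊

Part a) proves the conjecture of BGH, with $o(1)$ in place of their $o(n^{-1})$ for the weight.

**Remark 1** None of the conditions on $\varepsilon_n$ can be weakened, even for $Q_0$. Put $S=n^{-1/2}\sum Z_i$, $U(s)=n^{-1/2}\sum(s'Z_i)^3$ and $\mu_4(s)=E(s'Z)^4$. The third moments of $Q_0$ vanish, so Taylor's formula gives
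$$n(\beta_n^{\varepsilon}-\beta_n^{0})=-\varepsilon\{U(S)/3-\mu_4(S)/4\}+O_P(n^{-1/2}).$$
In the Gaussian limit, $E[U(S)\mid S]=\mu_4(S)$. Averaging over the sphere $|S|^2=2\eta$ therefore identifies
$$\pi(\eta,\varepsilon,Q_0)-\pi(\eta,0,Q_0)=\varepsilon\,\frac{E|Z|^4}{q(q+2)}\,\eta^2F'(\eta).$$

## 4 Lower bounds in dimensions one and two

The next result already applies to the mean, $f(x,\theta)=x-\theta$. It shows that neither more moments nor another weight can improve the first two rates.

**Theorem 2** *Let $q\in\{1,2\}$ and $\alpha\in(0,1)$. Let $(\varepsilon_n)$ be any sequence in $[0,1]$, and let $\delta_n>0$ tend to zero. There is a standardized, compactly supported law $P$, satisfying H3 and having a characteristic function that tends to zero at infinity, such that*
$$|\Delta_n(P)|\ge\delta_n\,n^{-(q+1)/2}\qquad\text{for infinitely many }n.$$

For $q=1$ and $\delta_n=1/\log n$, this contradicts Theorem 3 of BGH as stated. Their proof starts from an $O(n^{-2})$ error for empirical likelihood under H2. Taking $\varepsilon_n=0$ shows that this premise fails for both $q=1$ and $q=2$. Under H3, Corollary 1 nevertheless recovers their conclusion for every $q\ge2$.

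**Remark 2** Let $\hat\gamma$ be the plug-in estimator of $\gamma(P)$. If $E|Z|^8<\infty$, then $\Pr(|\hat\gamma-\gamma|>c)=o(n^{-1})$ for each $c>0$. Since Theorem 1 is uniform in $\eta$, Corollary 1a) then holds with $\hat\gamma$ as well. The case $q=1$ of Theorem 2 also holds with $\hat\gamma$, as shown at the end of its proof.

## 5 Discussion

The proof of Theorem 2 explains the role of the dimension. A resonance at frequency of order $bn$ contributes an error of order $n^{-(q+1)/2}b^{-q/2-1}$. Cramér's condition forces $b\to\infty$, but at no particular speed. A single resonance can therefore exceed $n^{-2}$ exactly when $q\le2$. Theorem 1c) shows that, for $q\ge3$, all the resonances together stay within that order.

The laws of Theorem 2 are highly irregular, and their bad sample sizes are sparse. They show the limits of the usual hypotheses and do not affect the correction for laws with a density.

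We do not know whether H3 can be removed from Theorem 1b) and c). We have not treated over-identified models, or upper bounds beyond $o(n^{-1})$ with an estimated Bartlett factor.

## A Proofs of the main results

Throughout, $n$ is large, and estimates are uniform in $\varepsilon\in[0,1]$ and $\eta\in J$. Positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

We use van der Corput's lemma (Stein, 1993, Chapter VIII): if $|h''|\ge\Lambda$ on an interval containing the support of $p\in C_c^1$, then $|\int pe^{ih}|\le C\Lambda^{-1/2}\int|p'|$.

### A.1 Some properties of the phases

Put $g_{a,t}(z)=t\psi(a'z/t)$. Suppose that $|a/t|$, $|a^\circ/t|$ and $|a^\circ/t^\circ|$ are $O(n^{-1/2})$. Then, on a fixed ball and in every $C^k$ norm,
$$g_{a,t}(z)-g_{a^\circ,t^\circ}(z)=(a-a^\circ)'z+y\,(u'z)^2+O\big(n^{-1/2}(|a-a^\circ|+|y|)\big),\tag{1}$$
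where $a^\circ=|a^\circ|u$, $|u|=1$ and $y=\frac12|a^\circ|^2(1/t^\circ-1/t)$. To see this, vary $1/t$ first and then $a$. The corresponding derivatives are $-\frac12(a'z)^2(1+O(n^{-1/2}))$ and $z(1+O(n^{-1/2}))$.

For a real function $h$, define
$$\|h\|_P=\inf_{\omega\in\mathbb R}\big(E_P|e^{ih(Z)}-e^{i\omega}|^2\big)^{1/2}=\big(2-2|E_Pe^{ih(Z)}|\big)^{1/2}.$$
This quantity is even and subadditive in $h$, and is at most $\sup|h|$. If $P\ge P_1/2$, then $\|h\|_P^2\ge\|h\|_{P_1}^2/2$. If $|h|\le1$, then $\|h\|_P\ge c\,\mathrm{sd}_P(h)$, because $1-|Ee^{ih}|^2=E[1-\cos(h(Z_1)-h(Z_2))]$.

Let $p$ be a fixed $C_c^\infty$ density. Suppose that $h=a'z+yz_1^2+O(n^{-1/2}(|a|+|y|))$ in $C^2$ on a ball containing its support. Then
$$\|h\|_p\ge c\min(1,|a|+|y|).\tag{2}$$
For small $|a|+|y|$, this follows from the bound by the standard deviation. For large values, integrate by parts along $a$ if $|a|\ge C|y|$, and use van der Corput's lemma in $z_1$ otherwise. The intermediate range follows by compactness.

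### A.2 An integral formula for the error

Put $R=n^{0.49}$ and $T_0=n^{0.01}$, so that $n/R^2=T_0^2$. Let $\tilde z=z\,\vartheta(z/R)$, where $\vartheta\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on the unit ball. Define
$$\phi(a,t)=E\exp\big(ig_{a,t}(\tilde Z)\big).$$
Fix $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on a neighbourhood of $J$.

**Lemma 1** *Assume H1, and let $n\le T\le n^2$. Then*
$$I_--C/T\le\Pr(\beta_n\le\eta)-\mathcal E_n(\eta,P)\le I_++C/T,$$
*where*
$$I_\pm=-\frac1\pi\,\mathrm{Im}\Big[\Big(\frac{in}{2\pi}\Big)^{q/2}\iint e^{-it\eta}\big\{\phi^n+O(T_0^{-1/2}|\phi|^{cn})\big\}\,\chi\Big(\frac{n|a|^2}{2t^2}\Big)\,m_\pm(t)\,\frac{da\,dt}{t^{q/2+1}}\Big].\tag{3}$$
*The functions $m_\pm$ are bounded, are supported in $[T_0,T]$, and tend to $1$ when $t/T_0\to\infty$ and $t/T\to0$. The constants depend on $P$ only through a bound for $E|Z|^7$.*

**Proof.** *Step 1: reduction to a smooth function of means.* Replacing the $Z_i$ by the $\tilde Z_i$ changes the sample with probability $O(nR^{-7})=O(n^{-2})$. Let $\psi_d$ be the Taylor polynomial of $\psi$ of a large fixed degree $d$. Consider the polynomials
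$$\ell_n(\mu)=\frac{R^2}n\sum_i\psi_d(\mu'\tilde Z_i/R),\qquad \ell_0(\mu)=-|\mu|^2/2 .$$
The coefficients of $\ell_n$ are means of i.i.d. variables whose sizes and variances are $O(R^2)$. Also $E\ell_n=\ell_0+O(1/R)$. By Bernstein's inequality, the event $\mathcal G=\{|\ell_n-\ell_0|\le T_0^{-1/2}\}$ has a negligible complement.

For $\ell$ near $\ell_0$, the maximum $\ell^*$ of $\ell$ on the unit ball and its maximizer $\hat\mu$ are smooth functions of $\ell$. Put $\beta^*=T_0^2\ell_n^*$. For small $\mu$,
$$\sum_i\psi(\mu'\tilde Z_i/R)=T_0^2\ell_n(\mu)+O(n|\mu|^{d+1}).\tag{4}$$
On $\mathcal G$, the left side is concave, vanishes at $0$, and is negative on the sphere $|\mu|=CT_0^{-1/2}$. For large $d$, its global maximum is therefore $\beta^*+O(n^{-4})$.

*Step 2: smoothing.* Call $G$ a smooth step if $G(-\infty)=0$ and $\kappa(t)=\int e^{itx}dG(x)$ belongs to $C_c^\infty$, with $\kappa(0)=1$. Fix such a $G_0$ with $\kappa_0=1$ on $[-1,1]$.

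There are smooth steps $G_-\le1_{[0,\infty)}\le G_+$ with $\kappa_\pm$ supported in $[-1,1]$. Indeed, choose $V_0\ge1_{[0,1]}$ with Fourier transform in $C_c^\infty$. Then $|G_0-1_{[0,\infty)}|$ is dominated by a sum of integer translates of $V_0$ with rapidly decreasing coefficients. Add or subtract this sum, and rescale.

For $t>0$ put $m_\pm(t)=\kappa_\pm(t/T)(1-\kappa_0(t/T_0))$. Fourier inversion gives
$$G_\pm(Tx)=L_\pm(x)-\frac1\pi\,\mathrm{Im}\int_0^\infty e^{-itx}m_\pm(t)\frac{dt}t,\tag{5}$$
where $L_\pm$ is the convolution of $G_\pm(T\,\cdot)$ with $T_0G_0'(T_0\,\cdot)$. We have $|L_\pm^{(k)}|\le C_kT_0^k$ and $|m_\pm^{(k)}(t)|\le C_kt^{-k}$.

Let $\zeta(\ell)$ be a fixed smooth cutoff with small support, equal to $1$ near $\ell_0$. Put
$$\Lambda_\pm(P)=E_P[\zeta(\ell_n)L_\pm(\eta-\beta^*)].$$
It suffices to prove
$$EG_\pm(T(\eta-\beta_n))=\Lambda_\pm(P)+I_\pm+O(n^{-2}),\qquad \Lambda_\pm(P)=\mathcal E_n(\eta,P)+O(1/T).\tag{6}$$

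*Step 3: high frequencies.* Taylor's formula with integral remainder gives $\ell(\mu)=\ell^*-\frac12(\mu-\hat\mu)'\Sigma(\mu-\hat\mu)$, with $\Sigma$ smooth in $(\mu,\ell)$. For $\ell$ near $\ell_0$, the map $\mu\mapsto\Sigma^{1/2}(\mu-\hat\mu)$ is a diffeomorphism on the unit ball. Its Jacobian $\mathcal J(\mu,\ell)$ is smooth, and $\mathcal J(\cdot,\ell_0)=1$.

Let $\chi_0$ be a smooth cutoff in that ball, equal to $1$ near $0$. This change of variables and the Fresnel integral give, for every $k$,
$$e^{i\tau\ell^*}=\Big(\frac{i\tau}{2\pi}\Big)^{q/2}\int e^{i\tau\ell(\mu)}\mathcal J(\mu,\ell)\chi_0(\mu)\,d\mu+O(\tau^{-k}).$$
Take $\tau=tT_0^2$ and $\mu=Ra/t$. On $\mathcal G$, the integral in (5) at $x=\eta-\beta^*$ becomes, up to a negligible term,
$$\Big(\frac{in}{2\pi}\Big)^{q/2}\iint e^{i\Omega}\,\mathcal J\chi_0\,m_\pm\frac{da\,dt}{t^{q/2+1}},\qquad \Omega=tT_0^2\ell_n(Ra/t)-t\eta .$$
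Put $Y=n|a|^2/(2t^2)$. The linear part of $\ell_n$ disappears when we differentiate in $t$:
$$\partial_t\Omega=T_0^2\big(\ell_n(\mu)-\mu'\nabla\ell_n(\mu)\big)-\eta=Y(1+o(1))-\eta .$$
Also $|\partial_t^{k+1}\Omega|\le C_kYt^{-k}$ for $k\ge1$. On the support of $1-\chi(Y)$ we have $|\partial_t\Omega|\ge c(1+Y)$, so each integration by parts in $t$ gains a factor $1/T_0$. We may therefore insert $\chi(Y)$ at negligible cost.

Now $|\mu|\le C/T_0$ and $\chi_0=1$. Using (4), replace $\Omega$ by $\sum_i g_{a,t}(\tilde Z_i)-t\eta$. Replace $\mathcal J$ by its Taylor polynomial $A$ of degree $d'$ in $\ell_n-\ell_0$. For large $d$ and $d'$, the total error is $O(n^{-2})$. Since $A$ is bounded by a power of $n$, the restriction to $\mathcal G$ can be dropped when taking expectations.

Split the sample into $d'+1$ nearly equal groups, and split $\ell_n-\ell_0$ accordingly. By Bernstein's inequality, each part is $O(T_0^{-1/2})$ in every $L^k$. Each nonconstant monomial of $A$ omits at least one group. Independence gives
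$$E\big[Ae^{i\sum g_{a,t}(\tilde Z_i)}\big]=\phi^n+O(T_0^{-1/2}|\phi|^{cn}).$$
This proves the first part of (6).

*Step 4: low frequencies.* First let $Q\in\mathcal Q$. On the domain of (3) we have $|a|\ge cT_0/\sqrt n$, so (2), applied to $Q_0$, shows that $I_\pm$ is negligible. Moreover
$$E_QG_\pm(T(\eta-\beta_n))=\int\Pr{}_Q(\beta_n\le\eta-x/T)\,dG_\pm(x).$$
Proposition 1 now gives the second part of (6) for $Q$.

For general $P$, view $\zeta(\ell_n)L_\pm(\eta-\beta^*)$ as a function of $T_0^2\ell_n$. Its derivatives of order $k$ are $O(T_0^k)$, and $T_0^2\ell_n$ is a sum of smooth compactly supported functions of the $z_i/R$. Its partial derivatives of total order $k$ in $z_1,\dots,z_n$ are therefore $O((T_0/R)^k)=O(n^{-0.48k})$.

Choose the polynomial $\varpi$ of degree at most six for which $\varpi Q_0$ and $P-Q_0$ have the same moments up to order six. Put
$$P_\tau=(1-\tau)Q_0+\tau P,\qquad Q_\tau=(1+\tau\varpi)Q_0 .$$
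For $\tau$ in some interval $[0,c]$, the law $Q_\tau$ belongs to $\mathcal Q$ and shares its first six moments with $P_\tau$. Lindeberg's replacement of one observation at a time gives
$$\Lambda_\pm(P_\tau)-\Lambda_\pm(Q_\tau)=O(n^{1-7\times0.48})=O(n^{-2}).$$
Hence $\Upsilon(\tau)=\Lambda_\pm(P_\tau)-\mathcal E_n(\eta,P_\tau)$ is $O(1/T)$ on $[0,c]$.

The fifth derivative of $\Upsilon$ is a sum of at most $n^5$ integrals, each containing five factors $P-Q_0$. This signed measure annihilates quadratic polynomials. Taylor's formula in each of the five variables gives
$$\Upsilon^{(5)}=O(n^{5-15\times0.48})=O(n^{-2})\quad\text{on }[0,1].$$
Thus $\Upsilon$ is within $O(n^{-2})$ of a polynomial of degree four. That polynomial is $O(1/T)$ on $[0,c]$, and hence also at $\tau=1$. ◊

### A.3 Counting the resonances

Assume H2. Let $P_1$ be $P$ conditioned on a fixed ball. Take the ball large enough that $P\ge P_1/2$ and that $P_1$ satisfies H2, and also H3 if $P$ does. In A.3 and A.4, suprema are over this ball, and $\|\cdot\|$ and $\mathrm{sd}$ refer to $P_1$. We have
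$$|\phi(a,t)|\le\exp(-\|g_{a,t}\|^2/4),\qquad \|a'z\|\ge c\min(1,|a|).\tag{7}$$
Consequently there is $c_1>0$ such that
$$h=a'z+r(z),\quad\sup|r|\le c_1,\quad\|h\|\le c_1\quad\Longrightarrow\quad\mathrm{sd}(h)\le C\|h\|.\tag{8}$$
Indeed, $\|a'z\|\le2c_1$ forces $a$ to be small, and then $\sup|h|\le1$.

On the domain of (3), use the coordinates
$$u=a/|a|,\qquad b=|a|^2/t\asymp t/n,\qquad s=\sqrt n\,|a|/t\asymp1 .$$
Writing $\psi(x)=x-x^2/2+x^3\Psi(x)$, we obtain
$$g_{a,t}(z)=\sqrt n\,\frac bs\,u'z-\frac b2(u'z)^2+\frac{bs}{\sqrt n}(u'z)^3\,\Psi\Big(\frac{s\,u'z}{\sqrt n}\Big).\tag{9}$$

**Lemma 2** *Assume H2, H3 and $q\ge2$. Put $\nu=2$ if $q=2$, and $\nu=q-\frac12$ if $q\ge3$. Let $1\le B\le n$ and $1\le j\le\log n$. The set of points in the domain of (3) satisfying*
$$Bn\le t\le2Bn,\qquad\|g_{a,t}\|\le\rho:=j/\sqrt n$$
*has Lebesgue measure at most*
$$Cj^{2q+1}\,n^{-(q-1)/2}\,B^{\nu}\big(B^{-1/14}+B/n\big).$$

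**Proof.** Call these points resonant. Our partitions of the sphere at mesh $\delta$ are chosen so that a cap of radius $\theta$ meets $O((1+\theta/\delta)^{q-1})$ pieces.

*Step 1: cells.* Partition the coordinates $u,b,s$ at meshes $c_2/B$, $c_2$ and $c_2/\sqrt B$, and call the products cells. If $c_2$ is small, the nonlinear part of (9) varies by at most $c_1$ on a cell.

By (8), the difference of two resonant phases in one cell has standard deviation $O(\rho)$. By (1) and H3, their values of $a$ differ by $O(\rho)$, and their values of $t$ by $O(n\rho)$. The resonant part of a cell thus has measure $O(n\rho^{q+1})$.

Select one resonant point in each cell that contains one. It remains to show that the number $N$ of selected points satisfies
$$N\le Cj^qB^\nu(B^{-1/14}+B/n).\tag{10}$$
We may assume that $B$ exceeds a large constant. Note that $\rho\le j/\sqrt B$.

*Step 2: boxes and classes.* Put $D=B^{5/14}$. Form boxes using mesh $D/B$ for $u$, mesh $D$ for $b$, and the same intervals as before for $s$. The number of boxes is
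$$O\big((B/D)^q\sqrt B\big)=O(B^{\nu-1/14}).\tag{11}$$
In each occupied box, fix one selected point $(u,b,s)$ and pair it with every selected point $(\bar u,\bar b,\bar s)$ of the box. We call $u$ the direction of the pair. Define
$$M=\bar b\,\bar u\bar u'-b\,uu',\qquad V=\bar b\,\bar u/\bar s-b\,u/s .$$
By (9), the difference of the two phases is
$$\sqrt n\,V'z-\tfrac12z'Mz+r_3(z)+O(n^{-1/2}),$$
where $r_3$ is a cubic form with coefficients $O((D+\sqrt B)/\sqrt n)=O(1)$.

Partition the space of $(M,r_3)$ into cubes of small constant side. Two pairs, possibly from different boxes, belong to the same *class* if they fall in the same cube. Apply (8) and H3 to the difference of their phase differences. Marking the second pair by a star, we get
$$|M-M_*|+\sqrt n\,|V-V_*|\le C\rho.\tag{12}$$

Within one box, a class determines $\bar b\,\bar u\bar u'$ up to $O(1)$, and therefore contains $O(1)$ pairs. So we may bound $N$ by counting, for each class, the boxes in which it occurs.

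Let $w$ be the projection of $\bar b\,\bar u$ on $u^\perp$, and put $x=u'Mu$ and $\xi=u'V$. Then
$$M=x\,uu'+uw'+wu'+O(|w|^2/B),\qquad V=\xi u+w/\bar s,\tag{13}$$
with $|x|+|w|\le CD$ and $|\xi|\le C\sqrt B$. The pairs with $|x|<1$ and $|w|<1$ form $O(1)$ classes, so (11) accounts for them.

For two pairs in one class, let $\Pi$ be the projection on $u_*^\perp$, and put $v=xu+2w$. The main term of $M$ in (13) is $(uv'+vu')/2$, while $\Pi M_*\Pi=O(|w_*|^2/B)$. By (12),
$$|\Pi u|\,|\Pi v|\le C\big(\rho+(|w|^2+|w_*|^2)/B\big).\tag{14}$$

*Step 3: pairs with $W\le|w|<2W$, where $1\le W\le CD$ is dyadic.* These pairs occupy $O(D^qW^{q-1})$ classes. Indeed, by (13), $M$ is known up to $O(1)$ once $u$ is known up to $1/D$ and $x$ and $w\in u^\perp$ are known up to $1$.

Fix a class, and put $e=\rho+W^2/B$. The sine of the angle between $u$ and $v$ is $2|w|/|v|$. Hence one of $|\Pi u|$ and $|\Pi v|/|v|$ is at least $|w|/|v|$. By (14), the other is $O(e/W)$. The directions of all these pairs in the class therefore lie in four caps of radius $\theta=Ce/W$. These caps meet $O((1+B\rho/(DW))^{q-1})$ pieces of the partition at mesh $D/B$.

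By (13), the projections of $Mu$ and $V$ on $u^\perp$ are $w+O(e)$ and $w/\bar s$. Also $|M|+|V|\le C\sqrt B$. For two pairs with directions in the same cap, (12) gives
$$|w-w_*|+|w/\bar s-w_*/\bar s_*|\le C\sqrt B\,\theta .$$
Thus $|\bar s-\bar s_*|\le C\sqrt B\,\theta/W$, which leaves $O(1+B\rho/W^2)$ intervals for $s$.

There are $O(B/D)$ intervals for $b$. Multiplying these bounds, the number of pairs for this $W$ is at most
$$CB\,(DW+B\rho)^{q-1}(1+B\rho/W^2).$$
Since $B\rho\le j\sqrt B$ and $D^2=B^{5/7}$, the sum over $W$ is at most
$$Cj^q\Big(BD^{2q-2}+B^{3/2}D+B^{(q+1)/2}\log B+B^{q/2+1}(B/n)^{q/2}\Big).$$
The first three terms in parentheses are $O(B^{\nu-1/14})$, and the last is at most $B^\nu(B/n)$.

*Step 4: pairs with $|w|<1$ and $X\le|x|<2X$, where $1\le X\le CD$ is dyadic.* Here $M=x\,uu'+O(1)$, so there are $O(X^q)$ classes.

Fix a class, and now put $e=\rho+B^{-1/2}$. This number is small, and at most $2j/\sqrt B$. Since $|v|\ge X$, (14) confines the directions to four caps of radius $\theta=C\sqrt{e/X}$. Fix one of these caps.

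For two pairs with directions in it, (13) gives $\Pi(M_*u_*-\bar s_*V_*)=O(e)$. By (12), it follows that $\Pi(Mu_*-\bar s_*V)=O(e)$. Since $u'u_*=1+O(\theta^2)$, $w'u_*=O(\theta)$ and $X\theta^2=O(e)$, we have
$$\Pi Mu_*=x\,\Pi u+\Pi w+O(e),\qquad \Pi V=\xi\,\Pi u+\Pi w/\bar s .$$
If $\bar s$ and $\bar s_*$ lie in the same interval, we conclude that
$$|x-\bar s_*\xi|\,|\Pi u|\le Ce.\tag{15}$$

Let $x_0,\xi_0$ belong to one reference pair in this class and cap. By (12), every other such pair satisfies
$$|x-x_0|+|\xi-\xi_0|\le C\sqrt e\,(X+|\xi_0|).$$
Call an interval exceptional if it contains an $s$ with $|x_0-s\xi_0|\le C'\sqrt e\,(X+|\xi_0|)$, where $C'$ is a large constant. This inequality forces $|\xi_0|\ge cX$ and $|s-x_0/\xi_0|\le C\sqrt e$. There are therefore $O(\sqrt{eB})$ exceptional intervals.

In any other interval, $|x-\bar s_*\xi|\ge\sqrt e\,X$. There (15) confines the directions to a cap of radius $C\sqrt e/X$.

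The number of pairs for this $X$ is consequently at most
$$CX^q\,\frac BD\Big[\sqrt B+\sqrt{eB}\Big(\frac BD\sqrt{\frac eX}\Big)^{q-1}+\sqrt B\Big(\frac BD\frac{\sqrt e}X\Big)^{q-1}\Big].$$
Each term contains a positive power of $X$. The sum over $X$ is thus at most
$$Cj^q\Big(B^{\frac32+\frac5{14}(q-1)}+B^{q+\frac14-\frac37(q-1)}+B^{q+\frac12-\frac{17}{28}(q-1)}\Big).$$
All three exponents are at most $\nu-1/14$, both for $q=2$ and for $q\ge3$. This proves (10). ◊

### A.4 Proof of Theorem 1

We first show that, for each fixed $B_0\ge1$, the range $t\le B_0n$ contributes negligibly to (3).

The nonlinear part of $g_{a,t}$ is $O(|a|/\sqrt n)$. For $|a|\le c\sqrt n$, (7) therefore gives $\|g_{a,t}\|\ge c\min(1,|a|)\ge cT_0/\sqrt n$, which suffices.

On the rest of this range, $\|g_{a,t}\|$ is bounded away from zero for large $n$. Otherwise there would be phases $a_k'z+r_k(z)$ with $\|a_k'z+r_k\|\to0$ and $|a_k|\to\infty$. Since $b$ is bounded, (9) lets us extract a subsequence along which $r_k$ converges uniformly and $|a_{k+1}-a_k|\ge1$. Subadditivity then gives $\|(a_{k+1}-a_k)'z\|\to0$, contradicting (7).

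a) Take $T=B_0n$ in Lemma 1. Then $\limsup n\,r_n(P)\le C/B_0$, where $C$ does not depend on $B_0$. Let $B_0\to\infty$.

For the other two cases, split each range $Bn\le t\le2Bn$ according to $j-1\le\sqrt n\,\|g_{a,t}\|<j$. By (7), the factor in braces in (3) is $O(e^{-cj^2})$ there, and the values $j>\log n$ contribute negligibly. By Lemma 2, the range contributes at most
$$Cn^{-(q+1)/2}B^{\nu-q/2-1}\big(B^{-1/14}+B/n\big).\tag{16}$$

b) Take $T=n^{7/4}$. For $q=2$, the sum of (16) over $B=B_0,2B_0,4B_0,\dots$ up to $n^{3/4}$ is at most $Cn^{-3/2}(B_0^{-1/14}+n^{-1/4})$. Let $n\to\infty$ and then $B_0\to\infty$.

c) Take $T=n^2$. For $q\ge3$, (16) equals
$$Cn^{-2}(B/n)^{(q-3)/2}\big(B^{-1/14}+B/n\big).$$
Its sum over dyadic $B\in[1,n]$ is $O(n^{-2})$. ◊

### A.5 Proof of Theorem 2

We first create a resonance at a single sample size. Let $q\le2$, and let $p$ be a standardized $C_c^\infty$ density supported in the interior of a closed ball $\mathbb B$. Fix $\eta>0$ and a sequence $b=b_n\to\infty$ with $b\le\log n$. With $e_1$ the first coordinate vector, put
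$$t_0=\frac{bn}{2\eta},\qquad a_0=t_0\sqrt{\frac{2\eta}n}\,e_1,\qquad \Phi=g_{a_0,t_0},\qquad\Theta(x)=\sum_{k\in\mathbb Z}e^{-k^2/(2n)}e^{ikx}.$$
The function $\Theta$ is a periodized Gaussian of variance $1/n$. In particular it is positive, and $\int_0^{2\pi}|\Theta'|\le C\sqrt n$.

For $\omega\in\mathbb R$, let $p_\omega$ be the density proportional to $p\,\Theta(\Phi-\omega)$, and let $P_\omega$ be its standardization. A hat denotes a characteristic function, and $d_W$ is the Wasserstein distance of order one.

**Lemma 3** *The following hold uniformly in $\omega$.*

i) *We have $\sup|\hat P_\omega-\hat p|\to0$. Each moment of $P_\omega$ differs negligibly from that of $p$, and $P_\omega$ is supported in the interior of $\mathbb B$.*

ii) *Let $\eta_n=\eta+O(1/n)$. Uniformly over standardized laws $P$ on $\mathbb B$ with $d_W(P,P_\omega)\le n^{-30}$,*
$$\Pr{}_P(\beta_n\le\eta_n)=\mathcal E_n(\eta_n,p)-\Gamma_n\,n^{-(q+1)/2}b^{-q/2-1}\big\{S(n\omega-t_0\eta_n)+o(1)\big\},$$
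*where $\Gamma_n\asymp1$ is positive and does not depend on $\omega$ or $P$, and*
$$S(x)=\sum_{k\ge1}k^{-q/2-1}e^{-k^2/2}\sin(kx+q\pi/4).$$

**Proof.** i) For $k\ne0$, put $A_k(\xi)=\int p\,e^{i(\xi'z+k\Phi)}$. Since $\partial_1^2\Phi\sim-b$, van der Corput's lemma gives $|A_k|\le Cb^{-1/2}$. If $|\xi+ka_0|\ge C|k|b$, integration by parts gives $|A_k|\le C_m|\xi+ka_0|^{-m}$ for every $m$. Together these imply
$$|A_k(\xi)|\le Cb^{-1/2}\Big(1+\frac{|\xi+ka_0|}{|k|b}\Big)^{-2}.$$
Now $|k|b=|a_0|\,|k|\sqrt{2\eta/n}$, and $e^{-k^2/(2n)}(1+|k|/\sqrt n)^2$ is bounded. Hence
$$\sum_{k\neq0}e^{-k^2/(2n)}|A_k(\xi)|\le Cb^{-1/2}\sum_k\big(1+\big|k+\xi_1/|a_0|\big|\big)^{-2}\le Cb^{-1/2}.$$
At $\xi=0$ the sum on the left is negligible, and it remains so if $p$ is multiplied by a polynomial. Thus the normalizing constant differs negligibly from $1$, the moments from those of $p$, and the standardizing map from the identity. Applied to $p$ itself, that map causes a change tending to zero in total variation. This proves i).

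ii) Apply Lemma 1 with $T=n^2$. The phases in (3) are $O(n^{3/2})$-Lipschitz on $\mathbb B$, and the total weight of the integral is $O(n^2)$. At a cost $O(n^{-2})$, we may therefore compute $\phi$ under $p_\omega$ and $\mathcal E_n$ under $p$.

*The range $t>t_0\log n$.* Since $\partial_1\Phi\asymp|a_0|$, we have $\int|\nabla p_\omega|\le C\sqrt n\,|a_0|$. For each integer $m\ge1$, one integration by parts along $a$ gives
$$\Big|\int p_\omega e^{img_{a,t}}\Big|\le\frac{C\sqrt n\,|a_0|}{m|a|}.$$
Take the least $m$ for which the right side is at most $1/2$. Then $\|mg_{a,t}\|_{p_\omega}\ge1$, so $\|g_{a,t}\|_{p_\omega}\ge1/m\ge c\log n/\sqrt n$. This range is negligible.

*The range $t\le t_0\log n$.* Expand $\Theta$ in its Fourier series, and let $k$ be the integer nearest to $e_1'a/|a_0|$. For every other index $k'$, we have $|a-k'a_0|\ge c|a_0|(1+|k'|/\log n)$, while the nonlinear part of $g_{a,t}-k'\Phi$ is $O(b(|k'|+\log n))$. Integration by parts shows that these terms have a negligible sum. Up to a negligible error,
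$$\phi(a,t)=e^{-k^2/(2n)}e^{ik\omega}\int p\,e^{i(g_{a,t}-k\Phi)}.\tag{17}$$
Put
$$v=\sqrt n\,(a-ka_0),\qquad y=\tfrac12\sqrt n\,kb\,(1-kt_0/t).$$
For $k\ne0$ we have $k\Phi=g_{ka_0,kt_0}$ and $|ka_0|\le2|a|$. By (1), for every $k$,
$$g_{a,t}-k\Phi=n^{-1/2}(v'z+yz_1^2)+O\big(n^{-1}(|v|+|y|)\big).\tag{18}$$
By (2), up to a negligible term,
$$|\phi|^{cn}\le C\exp\big(-c'k^2-c'\min(n,|v|^2+y^2)\big).\tag{19}$$
For $k=0$ we have $|v|\ge cT_0$, and for $k<0$ we have $|y|\ge\sqrt n/2$. So only $k\ge1$ and $|v|+|y|\le\log n$ matter. There $t\sim kt_0$, $\chi=1$, $m_\pm\to1$ and
$$da\,dt=(1+o(1))\,\eta^{-1}n^{(1-q)/2}\,dv\,dy.$$

Fix $k,v,y$. Solving for $t$ gives $t=kt_0+\sqrt n\,y/\eta+O(1/b)$, and hence
$$t\eta_n=kt_0\eta_n+\sqrt n\,y+o(1).$$
Next use $\psi(x)=x-x^2/2+(1-\varepsilon)x^3/3+\cdots$, and vary $1/t$ and $a$ as in (1). Since $p$ is standardized, this gives
$$nE_p(g_{a,t}-k\Phi)=\sqrt n\,y-L(v,y)+o(1),\qquad L(v,y)=\sqrt{2\eta}\,\Big(v_1+\tfrac43(1-\varepsilon)\,y\int z_1^3\,p\Big).$$
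The two terms $\sqrt n\,y$ cancel. From (17) and (18),
$$e^{-it\eta_n}\phi^n=e^{-k^2/2}\,e^{ik(n\omega-t_0\eta_n)}\exp\Big(-iL(v,y)-\tfrac12\mathrm{Var}_p(v'z+yz_1^2)\Big)+o(1).$$
The variance is a positive definite quadratic form in $(v,y)$. The integral of the last exponential is therefore a Gaussian Fourier transform. It is positive, and bounded above and below uniformly in $\varepsilon$.

Dominated convergence in (3), justified by (19), gives the stated expression for both $I_+$ and $I_-$. The error $O(n^{-2})$ is of smaller order because $q\le2$ and $b\le\log n$. ◊

**End of the proof of Theorem 2.** Take $\eta=\eta_\alpha$ and $b_n=\min(\log n,\delta_n^{-1/3})$, so that $b_n^{-q/2-1}/\delta_n\to\infty$. Put $\eta_n=\eta(1+\gamma(p)/n)$. For the laws $P$ in Lemma 3ii), replacing $\gamma(p)$ by $\gamma(P)$ changes the threshold by $O(n^{-30})$, which does not affect the expansion.

We have $S(0)>0>S(\pi)$. Choose $\omega$ so that $n\omega-t_0\eta_n$ equals $0$ or $\pi$, and so that the term containing $S$ has the same sign as $\mathcal E_n(\eta_n,p)-(1-\alpha)$. For all large $n$, we obtain
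$$|\Delta_n(P)|\ge\delta_nn^{-(q+1)/2}\tag{20}$$
for every standardized $P$ on $\mathbb B$ with $d_W(P,P_\omega)\le n^{-30}$.

Now iterate. Start from a standardized $C_c^\infty$ density $p_0$. Choose $n_0$ so that every law on $\mathbb B$ within distance $n_0^{-30}$ of $p_0$ satisfies H3.

Given $p_{k-1}$, apply the construction with a sample size $n_k>n_{k-1}$, and let $p_k$ be the density of $P_\omega$. By Lemma 3i), we can take $n_k$ so large that (20) holds and
$$\sup|\hat p_k-\hat p_{k-1}|\le2^{-k},\qquad d_W(p_k,p_{k-1})\le2^{-k}n_{k-1}^{-30}.$$
These laws converge to a standardized law $P$ on $\mathbb B$, with $d_W(P,p_k)\le n_k^{-30}$ for every $k\ge0$. Thus $P$ satisfies H3, and satisfies (20) at every $n_k$ with $k\ge1$. Its characteristic function is a uniform limit of functions vanishing at infinity, so it vanishes at infinity too. This proves the theorem.

Finally, let $q=1$ and use $\hat\gamma$. By Hoeffding's inequality, the estimated threshold lies between $\eta_n\pm Cn^{-3/2}\log n$ outside an event of negligible probability. Since $t_0n^{-3/2}\log n\to0$, Lemma 3ii) gives the same expansion at both endpoints, up to $o(n^{-1}b^{-3/2})$. Hence (20) and the iteration remain valid, as claimed in Remark 2. ◊

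## References

[1] Bai, Z. D., and Rao, C. R. Edgeworth expansion of a function of sample means. *Annals of Statistics 19* (1991), 1295–1315.

[2] Bentkus, V., Götze, F., and van Zwet, W. R. An Edgeworth expansion for symmetric statistics. *Annals of Statistics 25* (1997), 851–896.

[3] Bertail, P., Gautherat, E., and Harari-Kermadec, H. Empirical $\varphi^*$-discrepancies and quasi-empirical likelihood: exponential bounds. CREST Working Paper 2005-34. Theorem numbers refer to this version. A later version appeared in *ESAIM: Proceedings and Surveys 51* (2015), 212–231.

[4] Bhattacharya, R. N., and Ghosh, J. K. On the validity of the formal Edgeworth expansion. *Annals of Statistics 6* (1978), 434–451.

[5] Bloznelis, M., and Götze, F. Edgeworth approximations for distributions of symmetric statistics. arXiv:2102.03589, 2021.

[6] Corcoran, S. A. Bartlett adjustment of empirical discrepancy statistics. *Biometrika 85* (1998), 967–972.

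[7] DiCiccio, T., Hall, P., and Romano, J. Empirical likelihood is Bartlett-correctable. *Annals of Statistics 19* (1991), 1053–1061.

[8] Huxley, M. N. *Area, Lattice Points, and Exponential Sums.* Oxford University Press, 1996.

[9] Kaufman, R. On the theorem of Jarník and Besicovitch. *Acta Arithmetica 39* (1981), 265–267.

[10] Liu, Y., and Chen, J. Adjusted empirical likelihood with high-order precision. *Annals of Statistics 38* (2010), 1341–1362.

[11] Owen, A. B. *Empirical Likelihood.* Chapman and Hall/CRC, 2001.

[12] Stein, E. M. *Harmonic Analysis.* Princeton University Press, 1993.
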